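# Learning Rates for Regularized Least-Squares Algorithms in Sobolev Norms of Negative Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Steinwart proved learning rates for kernel least-squares regression in the power norms of order $0\le\gamma\le1$. We extend this scale to all negative orders, where the rates improve up to $1/n$. We assume an eigenvalue decay with parameter $p$, an embedding property with parameter $\alpha$, a source condition with parameter $\beta>0$, and bounded noise variance. A cascade of regularized least-squares fits then has expected squared error of order $n^{-\min\{1,(\beta-\gamma)/\max\{\alpha,\beta+p\}\}}$ for all $\gamma\le1$ with $\gamma<\beta$ at once, up to a logarithmic factor at $\gamma=-p$. In the worst case over kernels no method is faster. For a single fit with a deterministic regularization parameter we determine the worst-case rate when $\gamma<0$, $\gamma\ne-p$ and $\beta-\gamma\le2$. It has the same form, with $\alpha$ replaced by an explicit larger number. A single fit can therefore lose a power of $n$ in weak norms, even for parameters for which it is optimal in $L_2$.

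## 1. Introduction

Let $D=((x_i,y_i))_{i=1}^n$ consist of independent observations from an unknown distribution $P$ on $X\times\mathbb R$ with marginal $\nu$ on $X$. We want to recover $f_P^*(x):=\mathbb E(y|x)$. For a reproducing kernel Hilbert space (RKHS) $H$ and $\lambda>0$, the least-squares support vector machine (LS-SVM) returns

$$f_{D,\lambda}:=\operatorname*{argmin}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big\}.$$

Fischer and Steinwart [4, Theorem 3.3] bounded its error in the power norms $\|\cdot\|_\gamma$, which lead from $L_2(\nu)$ at $\gamma=0$ to $H$ at $\gamma=1$. This scale continues below zero by duality:

$$\|f\|_\gamma=\sup\Big\{\int fh\,d\nu:\ h\in[H]_\nu^{|\gamma|},\ \|h\|_{|\gamma|}\le1\Big\},\qquad\gamma<0.\tag{1}$$

These weak norms control the error of all smoothly weighted population averages of the predictor at once. An $L_2$-rate carries over to them, but it is far from optimal.

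We work with the three structural assumptions of [4]:

(i) *eigenvalue decay*: the integral operator has eigenvalues $\mu_i\le Ci^{-1/p}$;

(ii) *source condition*: $f_P^*$ lies in a ball of the power space $[H]_\nu^\beta$;

(iii) *embedding property*: $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$, where $0<p\le\alpha\le1$.

One might expect the known exponent for $\gamma\ge0$ to remain valid for $\gamma<0$ until it reaches $1$. We show that this is the correct worst-case minimax exponent, and that the LS-SVM does not always attain it. For the LS-SVM, the role of $\alpha$ is taken over by

$$\alpha_\gamma:=\begin{cases}\alpha+\dfrac{p|\gamma|}{2\alpha},&-\alpha\le\gamma<0,\\[2mm] \dfrac{\alpha+p+|\gamma|}{2},&\gamma<-\alpha.\end{cases}\tag{2}$$

The optimal exponent is attained by fitting residuals on fresh parts of the sample with *increasing* regularization parameters. We call this method the *cascade*. For example, let $\alpha=p=1/2$, $\beta=1/10$ and $\gamma=-2/5$. The $L_2$-theory gives $n^{-1/6}$, the best tuned LS-SVM has worst-case rate $n^{-5/7}$, and the cascade attains the minimax rate $n^{-5/6}$.

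Table 1 places our results among the closest earlier ones. Caponnetto and De Vito [3] and Blanchard and Mücke [2] treat $f_P^*\in H$. The journal version [5] of [4] improves the exponent for $\beta<\alpha$. Zhang, Li and Lin [17] remove the boundedness of $f_P^*$ and cover general spectral algorithms. There are extensions to vector-valued outputs [9] and to Hölder classes [7]. All these rates concern norms of non-negative order.

| publication | method | range | exponent |
|---|---|---|---|
| Theorem 3.2 | cascade | $\gamma\le1$, $\beta>0$ | $\min\{1,\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}}\}$ |
| Theorem 3.3 | LS-SVM | $\gamma<0$, $\beta-\gamma\le2$ | $\min\{1,\frac{\beta-\gamma}{\max\{\alpha_\gamma,\beta+p\}}\}$ |
| [4] | LS-SVM | $0\le\gamma\le1$, $\beta\le2$ | $\frac{\beta-\gamma}{\max\{\alpha,\beta\}+p}$ |
| [5] | LS-SVM | $0\le\gamma\le1$, $\beta\le2$ | $\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}}$ |
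| [17] | spectral algorithms | $0\le\gamma\le1$, $\beta$ limited by the qualification | $\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}}$ |

Table 1: Exponents of $1/n$ in the squared error, for $\gamma<\beta$ and ignoring logarithms. In [4, 5] the target is bounded, and in [17] $\alpha$ exceeds the embedding index.

Weak losses have been studied in other settings. Bickel and Ritov [1] ask for rate-optimal estimators that also estimate many functionals at the parametric rate. Minimax rates for density estimation in dual Besov norms are given in [16], and Tuo and Zou [15] analyze individual linear functionals of the LS-SVM. We know of no earlier sharp rates for (1) under (i)–(iii).

The cascade combines two existing ideas: iterated Tikhonov regularization with geometric parameters [6], and sample splitting against the bias caused by using an observation twice [11].

Section 2 fixes the notation and defines the cascade. Section 3 states the results, Section 4 specializes them to Besov RKHSs, and Section 5 contains the proofs.

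## 2. Preliminaries

**Setting** Throughout, $H$ is a separable RKHS on a measurable space $X$ with a bounded measurable kernel $k$, and $k_x:=k(x,\cdot)$. We use the same symbol for a function and its $\nu$-equivalence class. The order of self-adjoint operators is denoted by $\preceq$.

**RKHS vs. $L_2$** Let $S_\nu:L_2(\nu)\to H$ be the adjoint of the map $I_\nu:H\to L_2(\nu)$, $f\mapsto f$. We put

$$T_\nu:=I_\nu S_\nu,\qquad C_\nu:=S_\nu I_\nu=\int k_x\otimes k_x\,d\nu(x),\qquad C_D:=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i}.$$

The operators $T_\nu$ and $C_\nu$ have the same positive eigenvalues $\mu_1\ge\mu_2\ge\dots$, possibly finitely many. There are common eigenfunctions $e_i\in H$ such that $(e_i)$ is orthonormal in $L_2(\nu)$ and $(\mu_i^{1/2}e_i)$ is orthonormal in $H$, see [13, Lemma 2.12].

**Power Spaces** For $\gamma\in\mathbb R$ and $f\in L_2(\nu)$ let

$$\|f\|_\gamma^2:=\sum_i\mu_i^{-\gamma}\langle f,e_i\rangle_{L_2(\nu)}^2\in[0,\infty],$$

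and let $\|f\|_\gamma:=\infty$ for $f\notin L_2(\nu)$. For $\gamma\ge0$, the power space $[H]_\nu^\gamma$ consists of those $f$ in the closed span of $(e_i)$ for which this is finite. For $\gamma<0$ the expression is a norm on that span and satisfies (1).

**The Cascade** For $0<\lambda\le1$ let $J:=\lceil\log_2(1/\lambda)\rceil$ and, for $j=0,\dots,J$,

$$t_j:=2^j\lambda,\qquad w_j:=\min\{j+1,J+1-j\},\qquad n_j:=2\Big\lfloor\frac n{8w_j^2}\Big\rfloor.$$

We assume $n\ge8(J+1)^2$, so that $n_j\ge n/(8w_j^2)$. Since $\sum_jw_j^{-2}\le4$, the sample contains consecutive disjoint blocks $D_0,\dots,D_J$ of sizes $n_0,\dots,n_J$. Starting from $f_0:=0$, put

$$f_{j+1}:=f_j+\operatorname*{argmin}_{h\in H}\Big\{t_j\|h\|_H^2+\frac1{n_j}\sum_{(x,y)\in D_j}\big(y-f_j(x)-h(x)\big)^2\Big\}.$$

The output is $f^{\rm cas}_{D,\lambda}:=f_{J+1}\in H$. Its computation needs only $D$, $k$ and $\lambda$.

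## 3. Assumptions and Results

**Assumptions** We fix constants $A,B,C,\sigma>0$ and parameters $0<p\le\alpha\le1$ and $\beta>0$.

**3.1 Assumption (Probability measures on $X\times\mathbb R$)**
The set $\mathfrak Q_H$ consists of all $P$ with $\int y^2\,dP<\infty$ and the following properties:

- (EVD) $\mu_i\le Ci^{-1/p}$ for all $i$.
- (EMB) $\sum_i\mu_i^\alpha e_i^2(x)\le A^2$ for $\nu$-almost all $x$.
- (SRC) $f_P^*\in[H]_\nu^\beta$ and $\|f_P^*\|_\beta\le B$.
- (VAR) $\mathbb E((y-f_P^*(x))^2|x)\le\sigma^2$ for $\nu$-almost all $x$.

By [4, Theorem 5.1], (EMB) says that $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$ has norm at most $A$. After matching constants, $\mathfrak Q_H$ contains the class of [4, Theorem 3.3], which also requires a bounded target and a Bernstein condition on the noise.

All our rates have the form

$$a_n(\vartheta):=n^{-\min\left\{1,\frac{\beta-\gamma}{\max\{\vartheta,\beta+p\}}\right\}}.$$

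Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and the meaning of "large $n$" depend only on $A,B,C,\sigma,\alpha,p,\beta,\gamma$.

**Upper Rates** Our main result concerns the cascade.

**3.2 Theorem (Learning Rates of the Cascade)**
*Let $\gamma\le1$, $\gamma<\beta$ and $\gamma\ne-p$. For every $H$, all large $n$ and all $\lambda\in[n^{-1/\alpha},1]$,*

$$\sup_{P\in\mathfrak Q_H}\mathbb E\|f^{\rm cas}_{D,\lambda}-f_P^*\|_\gamma^2\lesssim\lambda^{\beta-\gamma}+\frac{1+\lambda^{-\gamma-p}}n.$$

*In particular, the choice $\lambda=n^{-1/\max\{\alpha,\beta+p\}}$, which does not depend on $\gamma$, gives the rate $a_n(\alpha)$. For $\gamma=-p$ the bound holds with $\log^4(e/\lambda)/n$ as its last term.*

For a single LS-SVM an additional term appears.

**3.3 Theorem (Learning Rates of the LS-SVM)**
*Let $\gamma<0$, $\gamma\ne-p$, $\beta-\gamma\le2$ and $\varepsilon>0$. For every $H$, all large $n$ and all $\lambda\in[n^{-1/\alpha+\varepsilon},1]$,*

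$$\sup_{P\in\mathfrak Q_H}\mathbb E\|f_{D,\lambda}-f_P^*\|_\gamma^2\lesssim\lambda^{\beta-\gamma}+\frac{\lambda^{\beta-\gamma}}{(n\lambda^{\alpha_\gamma})^2}+\frac{1+\lambda^{-\gamma-p}}n,$$

*where the constant and the index bound may also depend on $\varepsilon$. In particular, $\lambda=n^{-1/\max\{\alpha_\gamma,\beta+p\}}$ gives the rate $a_n(\alpha_\gamma)$. For $\gamma=-p$ the bound holds with $\log(e/\lambda)/n$ as its last term.*

**Lower Rates** Let $H_0$ be the RKHS of the linear kernel on the closed unit ball of $\ell_2$. This space realizes the worst case. Infima over $D\mapsto f_D$ run over all measurable learning methods.

**3.4 Theorem (Minimax Lower Rates)**
*Let $\gamma<\beta$.*

*(i) Let $H$ and $\nu$ satisfy (EVD), (EMB) and $\mu_i\ge c_1i^{-1/p}$ for all $i\in\mathbb N$. Then, with a constant that also depends on $c_1>0$,*

$$\inf_{D\mapsto f_D}\ \sup_{P\in\mathfrak Q_H,\,P_X=\nu}\mathbb E\|f_D-f_P^*\|_\gamma^2\gtrsim n^{-\min\{1,\frac{\beta-\gamma}{\beta+p}\}}.$$

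*For $\gamma=-p$ the right side can be replaced by $\log(n)/n$.*

*(ii) We have*
$$\inf_{D\mapsto f_D}\ \sup_{P\in\mathfrak Q_{H_0}}\mathbb E\|f_D-f_P^*\|_\gamma^2\gtrsim a_n(\alpha).$$

The next theorem shows that the LS-SVM cannot avoid $\alpha_\gamma$.

**3.5 Theorem (Lower Rates for the LS-SVM)**
*Let $\gamma<0$ and $\beta-\gamma<\alpha_\gamma$. There is a $\tau>0$ such that every deterministic sequence $\lambda_n>0$ satisfies*

$$\lim_{n\to\infty}\ \sup_{P\in\mathfrak Q_{H_0}}P^n\Big(D:\ \|f_{D,\lambda_n}-f_P^*\|_\gamma^2\ge\tau n^{-\frac{\beta-\gamma}{\alpha_\gamma}}\Big)=1.$$

*The distributions used are noise-free. If $\beta+p\ge\alpha$, their targets are uniformly bounded.*

**3.6 Corollary (Optimality of the LS-SVM)**
*Let $\gamma<0$, $\gamma\ne-p$ and $\beta-\gamma\le2$. The minimax risk on $\mathfrak Q_{H_0}$ is of order $a_n(\alpha)$, whereas*

$$\inf_{\lambda>0}\sup_{P\in\mathfrak Q_{H_0}}\mathbb E\|f_{D,\lambda}-f_P^*\|_\gamma^2\asymp a_n(\alpha_\gamma)$$

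*for large $n$. The two orders agree if and only if $\alpha_\gamma\le\beta+\max\{p,|\gamma|\}$.*

*Proof.* Theorems 3.2 and 3.4 give the minimax risk, and Theorem 3.3 gives the upper bound for the LS-SVM. If $\alpha_\gamma\le\beta+\max\{p,|\gamma|\}$, then $a_n(\alpha_\gamma)=a_n(\alpha)$ and Theorem 3.4 gives the matching lower bound. Otherwise $a_n(\alpha_\gamma)=n^{-(\beta-\gamma)/\alpha_\gamma}$, which is polynomially larger than $a_n(\alpha)$, and Theorem 3.5 applies. □

**Discussion** By Markov's inequality, our upper bounds imply rates in the sense of [4, Theorem 3.3]. For $0\le\gamma\le1$, the cascade reaches the exponent of [5, 17] for all $\beta>\gamma$, under (VAR) alone and without their logarithm in the case $\beta+p\le\alpha$. Unlike these papers, we do not prove exponential tail bounds.

The additional term in Theorem 3.3 has the following informal explanation. To second order, the bias of the LS-SVM involves the product of the approximation error with the leverage $x\mapsto n^{-1}\langle k_x,(C_\nu+\lambda)^{-1}k_x\rangle$. The approximation error oscillates and is therefore small in weak norms. If the leverage oscillates in step with it, their product has a smooth component. In the cascade, later stages damp such components, and they have much smaller leverages themselves.

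Some questions remain open. At $\gamma=-p$ our bounds for the cascade leave a logarithmic gap. For $\beta+p<\alpha$, Theorem 3.4(ii) uses targets that are not uniformly bounded, so it makes no claim about the smaller class of [4]. Theorem 3.5 does not cover data-dependent choices of $\lambda$.

## 4. Example: Besov RKHSs

**Introduction** Let $X\subseteq\mathbb R^d$ be a bounded domain with smooth boundary. Write $B_u(X)$ for the Besov space $B^u_{2,2}(X)$, and let $H$ be the RKHS $B_r(X)$ for some $r>d/2$. We consider marginals with a Lebesgue density between $G^{-1}$ and $G$. The density is unknown and need not be continuous.

By [4, Equation (7) and Lemma 4.2], the following hold uniformly in $\nu$: we have $[H]_\nu^{u/r}\cong B_u(X)$ for $0<u<r$, the eigenvalues satisfy $\mu_i\asymp i^{-2r/d}$, and (EMB) holds for every $\alpha\in(\frac d{2r},1)$.

**Upper and Lower Rates** Constants may now also depend on $X$ and $G$.

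**4.1 Corollary (Dual Besov Norm Rates)**
*Let $0<s,t<r$ and $t\ne d/2$. Consider all $P$ with such a marginal, with $\|f_P^*\|_{B_s(X)}\le B$, and with (VAR). For $\lambda=n^{-2r/(2s+d)}$ and large $n$,*

$$\mathbb E\sup_{\|h\|_{B_t(X)}\le1}\Big(\int(f^{\rm cas}_{D,\lambda}-f_P^*)h\,d\nu\Big)^2\lesssim n^{-\min\{1,\frac{2s+2t}{2s+d}\}}.$$

*This rate is minimax optimal for each fixed $\nu$. If $s>\frac12\min\{t,d-t\}$, a suitably tuned LS-SVM attains it too.*

*Proof.* Put $p=\frac d{2r}$, $\beta=\frac sr$ and $\gamma=-\frac tr$. By (1), the loss is equivalent to $\|\cdot\|_\gamma^2$. Choose $\alpha\in(p,\min\{1,\beta+p\})$ and apply Theorems 3.2 and 3.4(i). As $\alpha\downarrow p$ we have $\alpha_\gamma\to p+|\gamma|/2$. Under the last condition this limit is smaller than $\beta+\max\{p,|\gamma|\}$, so Theorem 3.3 gives the last claim. □

Thus, for every smoothness $0<s<r$, one estimator has the optimal $L_2$-rate and also the rate $1/n$ uniformly over test functions of smoothness $t>d/2$. We do not know whether the condition for the LS-SVM is necessary for these particular kernels.

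## 5. Proofs

From now on the letters $r,s,t,G$ no longer have their meaning from Section 4. We first collect some known facts.

**$L_\infty$-Embedding and Effective Dimension** By [4, Equations (8), (11) and Lemma 5.5], (EMB) and (EVD) imply, for all $t>0$ and $\nu$-almost all $x$,

$$\langle k_x,(C_\nu+t)^{-1}k_x\rangle\le A^2t^{-\alpha},\qquad\int\langle k_x,(C_\nu+t)^{-1}k_x\rangle\,d\nu(x)\lesssim t^{-p}.\tag{3}$$

Integrating (EMB) gives $\mu_1^\alpha\le A^2$. Hence $k(x,x)=\sum_i\mu_ie_i^2(x)\le A^{2/\alpha}$ almost surely.

For $f\in H$ we have $\langle f,e_i\rangle_{L_2(\nu)}=\mu_i^{1/2}\langle f,\mu_i^{1/2}e_i\rangle_H$. So every bounded function $q$ satisfies

$$\|q(T_\nu)f\|_\gamma\le\sup_i\mu_i^{(1-\gamma)/2}|q(\mu_i)|\;\|f\|_H.\tag{4}$$

**LS-SVM** The population solution $f_{P,t}:=(C_\nu+t)^{-1}S_\nu f_P^*$ satisfies

$$f_P^*-f_{P,t}=t(T_\nu+t)^{-1}f_P^*\qquad\text{and}\qquad S_\nu(f_P^*-f_{P,t})=tf_{P,t}.$$

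For a sample $D$ of size $m$, the normal equations therefore give

$$f_{D,t}-f_{P,t}=(C_D+t)^{-1}\frac1m\sum_{i=1}^m\eta_i,\qquad\eta_i:=(y_i-f_{P,t}(x_i))k_{x_i}-tf_{P,t},\qquad\mathbb E\eta_i=0.\tag{5}$$

### Upper Rates

We begin with a bound on the expected inverse covariance. The induction adapts the concavity argument for random Riccati recursions in [12].

**5.1 Lemma (Expected Inverse)**
*Assume (EMB), and let $D$ be a sample of size $m$ with $mt^\alpha\ge c_0>0$. Then $\mathbb E(C_D+t)^{-1}\preceq K(C_\nu+t)^{-1}$, where $K$ depends only on $A,\alpha,c_0$.*

*Proof.* For $a\ge1$ we have $(C_D+t)^{-1}\preceq a(C_D+at)^{-1}$ and $(C_\nu+at)^{-1}\preceq(C_\nu+t)^{-1}$. We may therefore assume $A^2t^{-\alpha}\le m$. Put $c:=\alpha2^{-1/\alpha}\le\frac12$ and, for $0\le i\le m$,

$$b_i:=m(ci/m)^{1/\alpha},\qquad\Gamma_i:=\Big(mt+\sum_{l\le i}k_{x_l}\otimes k_{x_l}\Big)^{-1},\qquad\bar\Gamma_i:=(mt+b_iC_\nu)^{-1}.$$

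We first check that $\delta_i:=b_{i+1}-b_i$ satisfies

$$\delta_i\big(1+\langle k_x,\bar\Gamma_ik_x\rangle\big)\le1\quad\text{almost surely.}\tag{6}$$

For $i=0$ we have $\delta_0\le\frac12m^{1-1/\alpha}$ and $\langle k_x,\bar\Gamma_0k_x\rangle\le A^{2/\alpha}/(mt)\le m^{1/\alpha-1}$. For $i\ge1$ put $z:=(ci/m)^{1/\alpha-1}\le1$. By (3), $\langle k_x,\bar\Gamma_ik_x\rangle\le(b_i/m)^{\alpha-1}=1/z$. The mean value theorem and $i+1\le2i$ give $\delta_i\le\frac c\alpha2^{1/\alpha-1}z=z/2$. This proves (6).

Next we show $\mathbb E\Gamma_i\preceq\bar\Gamma_i$ by induction. Equality holds for $i=0$. Let $v\in H$ and $x:=x_{i+1}$. By the Sherman–Morrison formula,

$$\langle v,\Gamma_{i+1}v\rangle=\min_{a\in\mathbb R}\big\{a^2+\langle v-ak_x,\Gamma_i(v-ak_x)\rangle\big\}.$$

Insert $a=\delta_i\langle k_x,\bar\Gamma_iv\rangle$. Then $v-ak_x$ is independent of $\Gamma_i$, so the induction hypothesis and (6) yield

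$$\begin{aligned}\mathbb E\langle v,\Gamma_{i+1}v\rangle&\le\langle v,\bar\Gamma_iv\rangle+\mathbb E\big[a^2(1+\langle k_x,\bar\Gamma_ik_x\rangle)-2a\langle k_x,\bar\Gamma_iv\rangle\big]\\&\le\langle v,(\bar\Gamma_i-\delta_i\bar\Gamma_iC_\nu\bar\Gamma_i)v\rangle\le\langle v,\bar\Gamma_{i+1}v\rangle.\end{aligned}$$

The last step applies $1/u-u'/u^2\le1/(u+u')$ to functions of $C_\nu$. For $i=m$ we obtain $\mathbb E(C_D+t)^{-1}\preceq(c^{1/\alpha}C_\nu+t)^{-1}\preceq c^{-1/\alpha}(C_\nu+t)^{-1}$. □

**5.2 Lemma (Estimation Error in $H$)**
*Let $P$ satisfy (EVD), (EMB), (VAR) and $f_P^*\in L_2(\nu)$. Let $D$ have even size $m$ with $mt^\alpha\ge c_0>0$. Then, with a constant that also depends on $c_0$,*

$$t\,\mathbb E\|f_{D,t}-f_{P,t}\|_H^2\lesssim\frac{t^{-p}+t^{-\alpha}\|f_P^*-f_{P,t}\|_{L_2(\nu)}^2}m.$$

*Proof.* Split $D$ into halves $D',D''$, and let $\eta',\eta''$ be the means of the $\eta_i$ over them. Put $R:=(C_D+t)^{-1}$. By (5), $tR^2\preceq R$ and convexity,

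$$t\|f_{D,t}-f_{P,t}\|_H^2\le\tfrac12\langle\eta',R\eta'\rangle+\tfrac12\langle\eta'',R\eta''\rangle.$$

We have $R\preceq2(C_{D''}+t)^{-1}$, and the latter operator is independent of $\eta'$. Lemma 5.1 thus gives

$$\mathbb E\langle\eta',R\eta'\rangle\lesssim\mathbb E\langle\eta',(C_\nu+t)^{-1}\eta'\rangle\le\frac2m\mathbb E\big[(y-f_{P,t}(x))^2\langle k_x,(C_\nu+t)^{-1}k_x\rangle\big].$$

The same holds for $\eta''$. Now use (VAR) and (3). □

The later stages of the cascade turn this $H$-norm bound into a bound in every weaker norm. Put $t_{J+1}:=2t_J$ and

$$q_j(\mu):=\prod_{i=j}^J\frac{t_i}{\mu+t_i},\qquad q_{J+1}:=1.$$

**5.3 Lemma (Damping)**
*For $a\ge0$, $0<\mu\le C$ and $0\le j\le J+1$ we have $\mu^aq_j(\mu)\le(2^{\lceil a\rceil}\max\{1,C\}\,t_j)^a$.*

*Proof.* Let $l:=\lceil a\rceil$. If $j+l\le J+1$, the first $l$ factors give $q_j(\mu)\le\min\{1,2^lt_j/\mu\}^l\le(2^lt_j/\mu)^a$. Otherwise $2^lt_j\ge t_J\ge1$, and we use $\mu^aq_j(\mu)\le C^a$. □

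*Proof of Theorem 3.2.* Since $J\le1+\alpha^{-1}\log_2n$, the cascade is defined for large $n$. Moreover,

$$n_jt_j^\alpha\ge\frac{2^{j\alpha}}{8(j+1)^2}\ge c_0$$

with some $c_0=c_0(\alpha)>0$.

Put $g_j:=f_P^*-f_j$, $M_j:=t_j(T_\nu+t_j)^{-1}$ and $r_j:=M_jg_j$. Given $D_0,\dots,D_{j-1}$, stage $j$ is an LS-SVM for a distribution with marginal $\nu$, regression function $g_j$ and the original noise. Let $\zeta_j\in H$ be its empirical solution minus its population solution. Then $g_{j+1}=r_j-\zeta_j$, and hence

$$g_{J+1}=q_0(T_\nu)f_P^*-\sum_{j=0}^Jq_{j+1}(T_\nu)\zeta_j.\tag{7}$$

Write $\rho_j^2:=\mathbb E\|r_j\|_{L_2(\nu)}^2$ and $z_j^2:=t_j\mathbb E\|\zeta_j\|_H^2$. Applying Lemma 5.2 conditionally gives

$$z_j\lesssim w_jn^{-1/2}\big(t_j^{-p/2}+t_j^{-\alpha/2}\rho_j\big).\tag{8}$$

*Step 1: the residuals stay small.* We have $r_{j+1}=M_{j+1}r_j-M_{j+1}\zeta_j$. The operator $M_{j+1}$ is a contraction, and (4) gives $\|M_{j+1}\zeta_j\|_{L_2(\nu)}^2\le\frac14t_{j+1}\|\zeta_j\|_H^2$. Thus $\rho_{j+1}\le\rho_j+z_j$. By (8) and $n\lambda^\alpha\ge1$, there is a constant $K$ with

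$$\rho_{j+1}\le\big(1+K(j+1)2^{-j\alpha/2}\big)\rho_j+K(j+1)2^{-jp/2}(\lambda^{-p}/n)^{1/2}.$$

The sequences $(j+1)2^{-j\alpha/2}$ and $(j+1)2^{-jp/2}$ are summable, and (SRC) gives $\rho_0^2\lesssim\lambda^{\min\{\beta,2\}}$. Therefore

$$\max_j\rho_j^2\lesssim\rho^2:=\lambda^{\min\{\beta,2\}}+\lambda^{-p}/n.$$

*Step 2: summation.* Lemma 5.3, (SRC) and (4) give

$$\|q_0(T_\nu)f_P^*\|_\gamma\lesssim\lambda^{(\beta-\gamma)/2},\qquad\|q_{j+1}(T_\nu)\zeta_j\|_\gamma\lesssim t_j^{(1-\gamma)/2}\|\zeta_j\|_H.$$

Let $S(a):=(\sum_{j=0}^Jw_jt_j^{-a/2})^2$. By (7), (8) and Minkowski's inequality,

$$\mathbb E\|g_{J+1}\|_\gamma^2\lesssim\lambda^{\beta-\gamma}+\frac{S(\gamma+p)}n+\frac{\rho^2S(\gamma+\alpha)}n.$$

For $a>0$, the bound $w_j\le j+1$ gives $S(a)\lesssim\lambda^{-a}$. For $a<0$, the bounds $w_j\le J+1-j$ and $t_j\le2^{j+1-J}$ give $S(a)\lesssim1$. Finally, $S(0)\lesssim\log^4(e/\lambda)$. So the first two terms are as claimed.

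For the third term, note that $\rho^2\le\lambda^{\min\{\beta,2\}}+\lambda^{\alpha-p}\le2$. There are three cases.

- If $\gamma<-\alpha$, the term is $\lesssim1/n$.
- If $\gamma=-\alpha$, it is $\lesssim1/n$ for $\alpha>p$, and at most twice the second term for $\alpha=p$.
- If $\gamma>-\alpha$, it is $\lesssim\lambda^{\min\{\beta,2\}-\gamma-\alpha}/n+\lambda^{-\gamma-p}/n$. The first summand is at most $\lambda^{\beta-\gamma}$ for $\beta\le2$, and at most $\lambda^{-\gamma-p}/n$ for $\beta>2$.

This proves the bound. For the stated choice of $\lambda$ we have $\lambda^{-p}/n\le\lambda^\beta$, which gives the rate. □

For the LS-SVM we abbreviate $s:=-\gamma>0$ and $\bar s:=\min\{s,\alpha\}$. Then (2) reads

$$2\alpha_\gamma=2\alpha+s-\bar s(1-p/\alpha).\tag{9}$$

*Proof of Theorem 3.3.* Let $r:=f_P^*-f_{P,\lambda}$. Since $\beta+s\le2$, (SRC) gives $\|r\|_\gamma^2\le B^2\lambda^{\beta+s}$ and $\|r\|_{L_2(\nu)}^2\le B^2\lambda^\beta$. It remains to bound the estimation error.

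Put $\kappa:=A^2\lambda^{-\alpha}/n\le A^2n^{-\alpha\varepsilon}$, and let $n$ be so large that $\kappa\le\frac14$. Define

$$G:=(C_\nu+\lambda)^{-1/2},\quad\phi_i:=Gk_{x_i},\quad\Sigma:=GC_\nu G,\quad L:=C_\nu^{(1+s)/2}G,\quad W:=G(C_D+\lambda)G.$$

We also need the centered variables $V_i:=\Sigma-\phi_i\otimes\phi_i$ and $b_i:=r(x_i)\phi_i-\mathbb E[r(x_i)\phi_i]$, and the means

$$\Delta:=\frac1n\sum_iV_i=\operatorname{Id}-W,\qquad\xi:=\frac1n\sum_ib_i,\qquad\xi':=\frac1n\sum_i(y_i-f_P^*(x_i))\phi_i.$$

By (5), $\|f_{D,\lambda}-f_{P,\lambda}\|_\gamma=\|LW^{-1}(\xi+\xi')\|$. By (3) and $\Sigma\preceq\operatorname{Id}$,

$$\|\phi_i\|^2,\ \|\Sigma\|,\ \|V_i\|,\ \|\mathbb EV_i^2\|\le n\kappa,\qquad\mathbb E\|b_i\|^2\lesssim n\kappa\lambda^\beta.\tag{10}$$

*Step 1: noise.* Given the inputs, the covariance of $\xi'$ is at most $\sigma^2W/n$. Lemma 5.1 yields

$$\mathbb E\|LW^{-1}\xi'\|^2\le\frac{\sigma^2}n\operatorname{tr}\big(L(\mathbb EW^{-1})L\big)\lesssim\frac1n\sum_i\frac{\mu_i^{1+s}}{\mu_i+\lambda}.$$

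Split the sum at $i=\lambda^{-p}$ and use (EVD). This bounds it by a multiple of $1+\lambda^{s-p}$ if $s\ne p$, and of $\log(e/\lambda)$ if $s=p$.

*Step 2: the event $\Omega:=\{\|\Delta\|>\frac12\}$.* Apply Theorem A.1 to $\phi_i\otimes\phi_i$ with $R=n\kappa$, $\tau=\log^2n$ and $V=n\kappa(\Sigma+\Pi)$, where $\Pi$ is any orthogonal projection of rank one. Here $n\kappa\le\|V\|\le2n\kappa$ and $\operatorname{tr}\Sigma\le n$, so $g\lesssim\log n$. For large $n$ we get $P^n(\|\Delta\|>\frac14)\le2e^{-\log^2n}$.

Replacing $x_1$ by an independent copy changes $\Delta$ by at most $\kappa$ in norm. Hence $P^n(\Omega\,|\,x_1)\le2e^{-\log^2n}$. Since $\|LW^{-1}\|\lesssim1/\lambda$ and $\|\xi\|^2\le\frac1n\sum_i\|b_i\|^2$, we conclude that

$$\mathbb E\big[1_\Omega\|LW^{-1}\xi\|^2\big]\lesssim\lambda^{-2}e^{-\log^2n}\,\mathbb E\|b_1\|^2\lesssim1/n.$$

*Step 3: the complement of $\Omega$.* Here $\|W^{-1}\|\le2$. Put $u:=\lambda^{1-p/\alpha}\in[\lambda,1]$, $L_1:=L1_{(u,\infty)}(C_\nu)$ and $L_2:=L-L_1$. We have

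$$LW^{-1}\xi=L\xi+L_1\Delta W^{-1}\xi+L_2W^{-1}\Delta\xi$$

and $\|L_2\|^2\le u^s\le u^{\bar s}$. Therefore

$$\|LW^{-1}\xi\|^2\lesssim\|L\xi\|^2+\|L_1\Delta\|_{\rm HS}^2\|\xi\|^2+u^{\bar s}\|\Delta\xi\|^2.\tag{11}$$

We bound the expectations of these three terms over the whole sample space.

From $\|L\phi_1\|^2=\sum_i\mu_i^{2+s}(\mu_i+\lambda)^{-2}e_i^2(x_1)$ and (EMB) we get $\|L\phi_1\|^2\lesssim\lambda^{\bar s-\alpha}$, and in the same way $\|L_1\phi_1\|^2\lesssim u^{\bar s-\alpha}$. Thus

$$\mathbb E\|L\xi\|^2\lesssim\lambda^{\beta+\bar s-\alpha}/n\lesssim\lambda^{\beta+s}+1/n.\tag{12}$$

For the second term let $U_i:=L_1V_i$. By (3),

$$\|U_i\|_{\rm HS}^2\lesssim\lambda^{\bar s-2\alpha},\qquad\mathbb E\|U_i\|_{\rm HS}^2\lesssim u^{\bar s-\alpha}\lambda^{-p}=u^{\bar s}\lambda^{-\alpha}.$$

The pairs $(U_i,b_i)$ are independent and centered. When both squares are expanded, every term in which some index occurs only once has mean zero. The Cauchy–Schwarz inequality and (10) then give

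$$\begin{aligned}\mathbb E\big[\|L_1\Delta\|_{\rm HS}^2\|\xi\|^2\big]&\le n^{-3}\,\mathbb E\big[\|U_1\|_{\rm HS}^2\|b_1\|^2\big]+3n^{-2}\,\mathbb E\|U_1\|_{\rm HS}^2\,\mathbb E\|b_1\|^2\\&\lesssim\kappa^2\lambda^{\beta+\bar s-\alpha}/n+u^{\bar s}\kappa^2\lambda^\beta.\end{aligned}$$

The first summand is covered by (12).

For the third term write $\Delta\xi=n^{-2}\sum_iV_ib_i+n^{-2}\sum_{i\ne j}V_ib_j$. Because $\Sigma\preceq\operatorname{Id}$, every $F\in L_2(\nu)$ satisfies $\|\mathbb E[F(x_1)\phi_1]\|\le\|F\|_{L_2(\nu)}$. Hence

$$\|\mathbb EV_1b_1\|=\big\|\Sigma\,\mathbb E[r(x_1)\phi_1]-\mathbb E[\|\phi_1\|^2r(x_1)\phi_1]\big\|\le2n\kappa\|r\|_{L_2(\nu)}.$$

Two off-diagonal terms are uncorrelated unless they have the same set of indices. With (10) we obtain

$$\mathbb E\|\Delta\xi\|^2\lesssim n^{-2}\|\mathbb EV_1b_1\|^2+n^{-3}\mathbb E\|V_1b_1\|^2+n^{-2}\mathbb E\|V_1b_2\|^2\lesssim\kappa^2\lambda^\beta.$$

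So the right side of (11) has expectation $\lesssim\lambda^{\beta+s}+1/n+u^{\bar s}\kappa^2\lambda^\beta$. By (9), the last summand equals $A^4\lambda^{\beta+s}(n\lambda^{\alpha_\gamma})^{-2}$. This proves the bound. The stated choice of $\lambda$ is admissible for some $\varepsilon>0$ because $\alpha_\gamma>\alpha$. □

### Lower Rates

Let $E$ be a finite set with positive weights of total mass at most $1$. A strictly positive definite kernel on $E$ with diagonal at most $1$ is the Gram matrix of linearly independent points in the unit ball of $\ell_2$. We place the weights on these points and the remaining mass at the origin. This gives a marginal for $H_0$ with the same eigenvalues and eigenfunctions, the latter extended by zero. It therefore suffices to specify such finite models. We fix

$$c:=\min\{1/2,\,A^2/2,\,C\}.$$

*Proof of Theorem 3.4.* We use Assouad's method, see [14, Chapter 2]. Given $\nu$, $m$ and $\theta>0$, let $P_\omega$, $\omega\in\{\pm1\}^m$, have marginal $\nu$, regression function $\theta\sum_{i\le m}\omega_ie_i$ and $\mathcal N(0,\sigma^2)$ noise.

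Suppose that $P_\omega^n$ and $P_{\omega'}^n$ have total variation distance at most $\frac12$ whenever $\omega$ and $\omega'$ differ in a single coordinate $i$. Then the expected squared errors of $\langle f_D,e_i\rangle_{L_2(\nu)}$ under these two measures sum to at least $\theta^2/2$. Averaging over $\omega$ gives

$$\max_\omega\mathbb E_\omega\|f_D-f^*_{P_\omega}\|_\gamma^2\ge\frac{\theta^2}4\sum_{i\le m}\mu_i^{-\gamma}.\tag{13}$$

The Kullback–Leibler divergence of such neighbors is $2n\theta^2/\sigma^2$. By Pinsker's inequality, (13) holds whenever $\theta^2\le\sigma^2/(4n)$.

(i) Take $m=\lceil n^{p/(\beta+p)}\rceil$. Then $\sum_{i\le m}\mu_i^{-\beta}\lesssim n$. If $\theta^2$ is a small multiple of $1/n$, both (SRC) and (13) hold. The resulting lower bound is of order $n^{-1}\sum_{i\le m}i^{\gamma/p}$, as claimed.

(ii) Consider $m$ points of mass $\pi$ each, with kernel matrix $(\mu/\pi)\operatorname{Id}$. The only eigenvalue is $\mu$, with multiplicity $m$. If $\mu^\alpha\le c\pi$ and $\mu\le Cm^{-1/p}$, the diagonal is at most $1$, and (EMB) and (EVD) hold.

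First take $\pi=1/m$ and $\mu=c^{1/\alpha}m^{-1/p}$, with $\theta^2$ a small multiple of $1/n$. The choices $m=\lceil n^{p/(\beta+p)}\rceil$ and $m=1$ satisfy (SRC), and (13) gives the lower bounds $n^{-(\beta-\gamma)/(\beta+p)}$ and $1/n$.

Next take $m=1$, $\pi=1/(2n)$, $\mu=(c\pi)^{1/\alpha}$ and $\theta=B\mu^{\beta/2}$. The two measures differ only over a point that is sampled with probability at most $\frac12$. So (13) holds and gives the lower bound $n^{-(\beta-\gamma)/\alpha}$. The largest of the three bounds is $a_n(\alpha)$. □

For the LS-SVM we balance many light points against one heavy point. The target has mean zero, but random sampling makes the LS-SVM shrink more on the light points, which shifts the mean of the fit.

*Proof of Theorem 3.5.* Let $n$ be large and $\lambda:=\lambda_n$. Suppose first that $\lambda\ge n^{-1/\alpha_\gamma}$. Take one point of mass $1$ with eigenvalue $\mu=n^{-1/\alpha_\gamma}$ and $y=B\mu^{\beta/2}$. Then the squared error equals $B^2\mu^{\beta+s}\lambda^2/(\mu+\lambda)^2\ge B^2\mu^{\beta+s}/4$, as required. From now on let $\lambda<n^{-1/\alpha_\gamma}$.

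*Step 1: the distribution.* Put

$$\mu:=\max\{\lambda,(c/n)^{1/\alpha}\}\le n^{-1/\alpha_\gamma},\qquad m:=\lfloor c\mu^{-p}/2\rfloor,\qquad\pi:=\mu^\alpha/c,\qquad\kappa:=\frac1{n\pi}\le1.$$

Note that $\lambda=\mu$ or $\kappa=1$, and that $m\ge48$ for large $n$.

Let $E=E_1\cup\{x_*\}$, where $E_1$ consists of $m$ points of mass $\pi$. Its total mass $\delta_1:=m\pi$ satisfies $\delta_1\le\frac12$ and $\delta_1\asymp\mu^{\alpha-p}$. Give $x_*$ the mass $\delta_2:=\delta_1$ if $s\le\alpha$, and $\delta_2:=\frac12$ otherwise. With $\delta:=\delta_1+\delta_2$ and $U:=(c\delta)^{1/\alpha}>\mu$, define

$$k(x,x'):=\frac\mu{\nu(\{x\})}1_{x=x'}+\frac{U-\mu}\delta,\qquad x,x'\in E.$$

The function $e_1=\delta^{-1/2}1_E$ has eigenvalue $U$, and the other $m$ eigenvalues equal $\mu$. Thus

$$k(x,x)\le\sum_i\mu_i^\alpha e_i^2(x)\le U^\alpha/\delta+\mu^\alpha/\pi=2c\le\min\{1,A^2\}.$$

Condition (EVD) follows from $U\le c$ and $m+1\le c\mu^{-p}$. Let $y=f_P^*(x)$ with

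$$f_P^*:=\theta\big(\delta_2^{-1}1_{\{x_*\}}-\delta_1^{-1}1_{E_1}\big),\qquad\theta^2:=B^2\mu^\beta\delta_1/2.$$

This function is orthogonal to $e_1$, so $\|f_P^*\|_\beta^2=\mu^{-\beta}\theta^2(\delta_1^{-1}+\delta_2^{-1})\le B^2$. Moreover, $\|f_P^*\|_\infty^2\lesssim\mu^{\beta+p-\alpha}$.

*Step 2: the LS-SVM solution.* For $x\in E$ let $Z(x)$ be the number of observations at $x$ divided by $n\nu(\{x\})$. Write $f:=f_{D,\lambda}$. On $E$ the normal equation reads $\lambda f=T_\nu(Z(f_P^*-f))$, that is,

$$f=\frac\mu\lambda Z(f_P^*-f)+h,\qquad h:=\frac{U-\mu}{\lambda\delta}\int_EZ(f_P^*-f)\,d\nu.$$

Integration gives $h=\frac{U-\mu}{U\delta}\int_Ef\,d\nu$. Solving pointwise gives $f=\omega f_P^*+(1-\omega)h$, where

$$\omega:=\varphi(Z),\qquad\varphi(z):=\frac z{z+\epsilon},\qquad\epsilon:=\lambda/\mu\le1.$$

Therefore

$$\int_E\omega f_P^*\,d\nu=\Big(1-\frac{U-\mu}{U\delta}\int_E(1-\omega)\,d\nu\Big)\int_Ef\,d\nu,$$

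and the bracket lies in $(0,1]$. The left side equals $\theta Q$ with $Q:=\omega(x_*)-\frac1m\sum_{x\in E_1}\omega(x)$. Keeping only the coordinate of $e_1$, we find

$$\|f-f_P^*\|_\gamma^2\ge\frac{U^s}\delta\Big(\int_Ef\,d\nu\Big)^2\ge\frac{U^s\theta^2}\delta Q^2\asymp\mu^{\beta+\bar s(1-p/\alpha)}Q^2.\tag{14}$$

*Step 3: the size of $Q$.* Expanding $\varphi$ at $1$ and using $\mathbb EZ(x)=1$ gives

$$d(x):=\varphi(1)-\mathbb E\omega(x)=\mathbb E\frac{\epsilon(Z(x)-1)^2}{(1+\epsilon)^2(Z(x)+\epsilon)}.$$

Hence $d(x_*)\le\operatorname{Var}Z(x_*)\le\kappa/m$.

Now let $x\in E_1$ and $Z=Z(x)$. If $\kappa=1$, then $d(x)\ge\frac14P^n(Z=0)\ge\frac1{16}$. If $\epsilon=1$, put $v:=\operatorname{Var}Z=(1-\pi)\kappa$. The binomial law gives $\mathbb E(Z-1)^3=(1-2\pi)\kappa v\le v$. By the Cauchy–Schwarz inequality,

$$d(x)\ge\frac{v^2}{4\,\mathbb E[(Z-1)^2(Z+1)]}\ge\frac v{12}\ge\frac\kappa{24}.$$

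In both cases $\mathbb EQ\ge\kappa/24-\kappa/m\ge\kappa/48$.

Since $|\varphi(z)-\varphi(1)|\le|z-1|$, we have $\operatorname{Var}\omega(x)\le\operatorname{Var}Z(x)$ for all $x\in E$. Increasing functions of distinct multinomial counts have non-positive covariance [8]. Thus both parts of $Q$ have variance at most $\kappa/m$, and $\operatorname{Var}Q\le4\kappa/m$. By Chebyshev's inequality,

$$P^n(Q<\kappa/96)\lesssim\frac1{\kappa m}\asymp n\mu^{\alpha+p}\le n^{1-(\alpha+p)/\alpha_\gamma}.$$

This tends to zero because $\alpha_\gamma<\alpha+p$. Indeed, for $s\le\alpha$ this is clear from (2), and for $s>\alpha$ it follows from $2\alpha_\gamma=\alpha+p+s$ and $s<\alpha_\gamma$.

On the event $Q\ge\kappa/96$, (14) and (9) yield

$$\|f-f_P^*\|_\gamma^2\gtrsim n^{-2}\mu^{\beta+s-2\alpha_\gamma}\ge n^{-(\beta+s)/\alpha_\gamma},$$

because the exponent of $\mu$ is negative and $\mu\le n^{-1/\alpha_\gamma}$. □

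## A. Appendix

We use the following form of the operator Bernstein inequality, see [10] and the appendix of [5].

**A.1 Theorem (Bernstein Inequality for Operators)**
*Let $Y_1,\dots,Y_n$ be independent, identically distributed, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Assume $\|Y_1\|\le R$ almost surely and $\mathbb EY_1^2\preceq V$ for a trace class operator $V\ne0$. Put $g:=\log(2e\operatorname{tr}(V)/\|V\|)$. There is a universal constant $K_0$ such that for every $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*

$$\Big\|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1\Big\|\le K_0\Big(\frac{\tau gR}n+\sqrt{\frac{\tau g\|V\|}n}\Big).$$
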